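# When Do Tree-Like Approximations Survive Functional Roles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every ontology-mediated query (OMQ) based on the description logic $\mathcal{ELHI}_\bot$ has a best approximation from below by an OMQ of tree width $k$. We determine what remains of this property when roles can be functional. We study Boolean OMQs that consist of a DL-Lite$^{\mathcal F}$-ontology and a union of conjunctive queries. For $k=1$, best approximations still always exist. For every fixed $k\ge2$, we prove three results. First, if a schema role is declared functional and is otherwise unused, then a best approximation exists only when the OMQ is already equivalent to one of tree width $k$. Second, deciding existence is coNExpTime-complete. Hardness holds for single conjunctive queries, and for unions under a fixed ontology of two functionality assertions. Third, a best approximation that exists can be chosen to keep the ontology and to have double exponential size, which is optimal if the ontology is kept. Allowing the approximation to use an $\mathcal{ELHIF}_\bot$-ontology does not affect existence.

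## I. Introduction

Ontology-mediated queries (OMQs) combine a database query, typically a union of conjunctive queries (UCQ), with an ontology formulated in a description logic. Their evaluation is intractable in general, and the standard remedy is to bound the tree width of the query. Barceló, Feier, Lutz, and Pieris [1] showed that there is essentially no other remedy for $\mathcal{ELHI}_\bot$. Unless FPT $=$ W[1], a recursively enumerable class of such OMQs is fixed-parameter tractable exactly when its tree width is bounded modulo equivalence.

Their proofs rest on an approximation theorem [1, Theorem 2]. Given an OMQ $Q$, keep the ontology and collect all queries of tree width at most $k$ that arise from a disjunct by identifying variables. The resulting OMQ is contained in $Q$, and it contains every OMQ of tree width $k$ that is contained in $Q$. Best approximations thus always exist, with exponentially many disjuncts of linear size.

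The same paper begins the study of functional roles, for Boolean queries and DL-Lite$^{\mathcal F}$, but gives no approximation theorem for them. The following example shows the difficulty.

**Example 1.** Let $q$ be a clique of $e$-atoms on $x_1,\dots,x_4$, and let the role $g$ be functional. Split $x_2$ into a copy adjacent to $x_1,x_3$ and a copy adjacent to $x_4$. Add a $g$-path of length $\ell$ from $x_1$ to each copy. The result has tree width 2. It implies $q$, because functionality forces the two copies to coincide. A best approximation must account for every $\ell$.

We establish the following for Boolean OMQs based on DL-Lite$^{\mathcal F}$ and every fixed $k\ge2$:

1. If a schema role occurs only in a functionality assertion, then the OMQ has no best approximation, unless it is equivalent to an OMQ of tree width $k$ (Section IV).
2. The existence of a best approximation is coNExpTime-complete. The lower bound holds for single conjunctive queries, and also for UCQs under two fixed key constraints (Section V).
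3. Best approximations that keep the ontology have double exponential size in the worst case (Section VI).

The upper bounds hold for every database schema, and the lower bounds already for the full schema. One might hope to capture the long paths of Example 1 with a recursive ontology. We show in Section III that $\mathcal{ELHIF}_\bot$-ontologies do not help. Thus the approximation theorem of [1] cannot be extended to $\mathcal{ELHIF}_\bot$ for any $k\geq 2$.

Approximations from below were introduced for conjunctive queries in [2], and they also exist for conjunctive two-way regular path queries [3]. Non-existence is known for approximations from *above* [4]. The closest work on functional roles is by Figueira [5], continued in [6]. He observed that enforcing functionality can increase tree width, and he proved that *exact* equivalence to a query of tree width $k$ is decidable in 2ExpTime. To our knowledge, neither the non-existence of best approximations under functional roles nor the complexity of deciding their existence has been established before.

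Several of our tools have precedents. Covering bags by functional closures goes back to Adler [7]. Our lower bound exploits that changing from one such cover to another is a set cover reconfiguration problem in the sense of [8], and it adapts the disjoint paths gadget of Even, Itai, and Shamir [9]. Our upper bound solves a boundedness problem related to the one studied, without constraints, in [10]. One lemma and one variant of the reduction are proved in the appendix.

## II. Preliminaries

***Databases and Queries.*** A *database* is a finite set of facts $A(a)$ and $r(a,b)$, with $A$ a concept name and $r$ a role name. A *role* is a role name or its inverse, and $r^-(a,b)$ stands for $r(b,a)$. We write $D|_Z$ for the restriction of $D$ to the constants in $Z$, and $D\to D'$ if there is a homomorphism from $D$ to $D'$.

A Boolean conjunctive query (BCQ) is identified with the database formed by its atoms. The empty BCQ is true. A UBCQ is a disjunction of BCQs, and UBCQ$_k$ is the class of those whose disjuncts have tree width at most $k$. Graph notions refer to the Gaifman graph, which has no loops or multiple edges.

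***Ontologies and OMQs.*** A *basic concept* is a concept name, $\top$, $\bot$, or $\exists r.\top$ for a role $r$. A *DL-Lite$^{\mathcal F}$-ontology* is a finite set of statements
$$B_1\sqsubseteq B_2,\qquad B_1\sqcap\dots\sqcap B_n\sqsubseteq\bot,\qquad r_1\sqcap\dots\sqcap r_n\sqsubseteq\bot,\qquad(\mathsf{funct}\ r)$$
with basic concepts $B_i$. We admit functional inverse roles, but our lower bounds do not use them. By $\mathcal{ELHIF}_\bot$ we mean $\mathcal{ELHI}_\bot$, defined as in [1], extended with the last two kinds of statements.

An OMQ is a triple $Q=(\mathcal O,\mathbf S,q)$ of an ontology, a schema, and a UBCQ. The schema is *full* if it contains all symbols. We write $D\models Q$ if $q$ holds in every model of $\mathcal O$ that contains $D$. In particular, this is the case when $D$ violates a functionality assertion. We write $Q'\subseteq Q$ if $D\models Q'$ implies $D\models Q$ for all $\mathbf S$-databases $D$.

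***Folding and Rewriting.*** From now on, $Q=(\mathcal O,\mathbf S,q)$ is from (DL-Lite$^{\mathcal F}$, UBCQ), $F$ is its set of functional roles, and $m=2|Q|$. An *$F$-database* is a database in which all roles from $F$ are functional. A *functional path* follows facts $r(a,b)$ with $r\in F$ from $a$ to $b$. The set $\mathrm{cl}(X)$ consists of all constants reachable from $X$ by a possibly empty functional path.

The *fold* $p^*$ of a BCQ $p$ is obtained by exhaustively identifying $y$ and $y'$ whenever there are atoms $r(x,y),r(x,y')$ with $r\in F$. Every homomorphism from $p$ to an $F$-database factors through $p^*$.

We use the first-order rewritability of DL-Lite [11] in the following form. One can compute in exponential time a UBCQ $\mathsf{rew}(Q)$ that agrees with $Q$ on all $F$-databases. Its disjuncts have at most $m$ variables. They use only symbols from $q$ and from those statements of $\mathcal O$ that are not functionality assertions.

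It follows that $p^*\models Q$ implies $(\mathcal O,\mathbf S,p)\subseteq Q$. Indeed, the image of $p$ in a model of $\mathcal O$ is an $F$-database that satisfies $\mathsf{rew}(Q)$, so the model satisfies $q$.

## III. Best Approximations and Boundedness

**Definition 1.** Let $\mathcal L$ be a class of $\mathcal{ELHIF}_\bot$-ontologies that contains $\mathcal O$. A *best UBCQ$_k$-approximation* of $Q$ in $\mathcal L$ is an OMQ $Q_a\subseteq Q$ from $(\mathcal L,\mathrm{UBCQ}_k)$ such that $Q'\subseteq Q_a$ for every $Q'\subseteq Q$ from $(\mathcal L,\mathrm{UBCQ}_k)$.

For a BCQ $K$ and an $F$-database $D$, write $K\to_kD$ if there is a BCQ $p$ of tree width at most $k$ with $p\to D$ and $K\to p^*$. This implies $K\to D$ and is preserved under homomorphisms between $F$-databases. It holds iff it holds for each connected component of $K$.

Write $D\models_kQ$ if $K\to_kD$ for a disjunct $K$ of $\mathsf{rew}(Q)$. Equivalently, $p^*\models Q$ for some $p\to D$ of tree width at most $k$. Facts whose symbols do not occur in $\mathcal O$ or $q$ are irrelevant for this property.

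We call $Q$ *$k$-bounded*, with *bound* $N$, if every $F$-database $D$ over $\mathbf S$ with $D\models_kQ$ has a set $Z$ of at most $N$ constants with $D|_Z\models_kQ$.

**Theorem 1.** *For $k\ge1$ and $\mathcal L$ as in Definition 1, the following are equivalent:*

1. *$Q$ has a best UBCQ$_k$-approximation in $\mathcal L$;*
2. *$Q$ is $k$-bounded;*
3. *$Q$ has a best UBCQ$_k$-approximation in $\mathcal L$ whose ontology is $\mathcal O$.*

*If the disjuncts of a best approximation have at most $v$ variables, then $v+m$ is a bound. For $k=1$, the three conditions always hold.*

Existence is thus independent of $\mathcal L$, which we omit after this section.

### A. Pointer Decompositions

We first describe $\to_k$ without reference to $p$. Let $h$ be a homomorphism from $K$ to an $F$-database $D$. A *pointer decomposition* of $h$ of width $k$ is a tree decomposition of $K$, with bags $B_t$ of any size, together with sets $X_t$ of at most $k+1$ constants of $D$, called *pointers*. We require that
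$$h(B_t)\subseteq\mathrm{cl}(X_t)\qquad\text{and}\qquad h(B_t\cap B_u)\subseteq\mathrm{cl}(X_t\cap X_u)$$
for all nodes $t$ and tree edges $tu$.

**Lemma 1.** *For $k\ge2$, we have $K\to_kD$ iff some homomorphism from $K$ to $D$ has a pointer decomposition of width $k$.*

**Proof.** 'Only if'. Let $p$ have a tree decomposition of width at most $k$ with bags $\mu(t)$. Let $\nu:p\to p^*$ be the quotient map, and take homomorphisms $\gamma:K\to p^*$ and $\eta:p^*\to D$. Put $h=\eta\gamma$ and $X_t=\eta\nu(\mu(t))$.

Place a variable $x$ of $K$ in the bags of the smallest subtree that contains all $t$ such that $\mu(t)$ meets $\nu^{-1}(\gamma(x))$. This is a tree decomposition of $K$, since each atom of $p^*$ has a preimage in $p$.

Fix a tree edge $tu$. Let $V_1,V_2$ be the sets of variables of $p$ on its two sides, so that $V_1\cap V_2=\mu(t)\cap\mu(u)$. During folding, call a class of identified variables *shared* if it meets both $V_1$ and $V_2$. We claim that $\nu$ maps each shared class into $\mathrm{cl}(\nu(V_1\cap V_2))$.

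This is clear initially, and it is preserved when a shared class grows. Suppose that two unshared classes merge into a shared one because of atoms $r(y,z)$ and $r(y',z')$. Then, say, $z\notin V_2$ and $z'\notin V_1$, so $y\in V_1$ and $y'\in V_2$. The common class of $y$ and $y'$ is therefore shared, and the claim follows from $r\in F$.

If $x\in B_t\cap B_u$, then $\nu^{-1}(\gamma(x))$ is shared, so $h(x)\in\mathrm{cl}(X_t\cap X_u)$. If $x\in B_t$ lies in no neighboring bag, then $h(x)\in X_t$.

'If'. Take a variable $a^t$ for each $a\in X_t$, and identify $a^t$ with $a^u$ when $tu$ is an edge and $a\in X_t\cap X_u$. Whenever $h(x)\in\mathrm{cl}(a)$, fix a functional path $P(a,x)$ from $a$ to $h(x)$. For all $t$ and $a,b\in X_t$, connect $a^t$ to $b^t$ by copies of the following walks, where defined, with fresh inner variables:

- $P(a,x)$ followed by the reverse of $P(b,x)$, for each $x\in B_t$;
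- $P(a,x)$, an $r$-step, and the reverse of $P(b,y)$, for each atom $r(x,y)$ of $K$ with $x,y\in B_t$.

Give each variable the concept names of the constant that it copies. The resulting BCQ $p$ maps to $D$. It has tree width at most $k$, since we only added paths between variables of a common bag and $k\ge2$.

In $p^*$, following the roles of $P(a,x)$ from $a^t$ leads to a unique element. For $x\in B_t$, the walks of the first kind make this element independent of $a$. The condition on tree edges makes it independent of $t$. Call it $\gamma(x)$. By the walks of the second kind, $\gamma$ is a homomorphism from $K$ to $p^*$. ∎

**Lemma 2.** *Let $h:K\to D$ have a pointer decomposition of width $k\geq2$, and let $Z$ contain the image of $h$. If each component of $D-Z$ has at most one neighbor in $Z$, then $K\to_kD|_Z$.*

**Proof.** Replace each pointer outside $Z$ by the neighbor of its component, and drop it if there is none. A simple functional path that ends in $Z$ does not leave $Z$ after entering it. Hence both conditions are preserved. ∎

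### B. Proof of Theorem 1

A set $C$ is a *center* of a graph if each component that remains after deleting $C$ is a tree joined to $C$ by at most one edge. The following is proved in the appendix.

**Lemma 3.**

1. *Folding maps each center of $p$ to a center of $p^*$.*
2. *Let $Q'\in(\mathcal{ELHIF}_\bot,\mathrm{UBCQ}_k)$ have at most $v$ variables per disjunct, and let $D$ be an $F$-database with $D\models Q'$. Then there is a BCQ $p\to D$ of tree width at most $k$, with a center of size at most $v$, such that $p^*\models Q'$.*

The direction '$3\Rightarrow1$' is trivial.

For '$2\Rightarrow3$', let $N$ be a bound. Up to isomorphism and irrelevant facts, there are finitely many $F$-databases $D$ over $\mathbf S$ with at most $N$ constants and $D\models_kQ$. Choose a witness $p$ for each. Let $q_a$ be the disjunction of these witnesses. To ensure that there is a disjunct, add a disjunct of $q$ with all its variables identified. Then $Q_a=(\mathcal O,\mathbf S,q_a)\subseteq Q$.

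Now let $Q'\subseteq Q$ be from $(\mathcal L,\mathrm{UBCQ}_k)$ and let $D\models Q'$. If $D$ is not an $F$-database, then $D\models Q_a$ trivially. Otherwise Lemma 3 gives $D\models_kQ$, and boundedness gives $D\models Q_a$.

If $k=1$, then $m$ is a bound. Indeed, folding preserves forests, which are the graphs with an empty center. So the image of $K$ in $p^*$ is itself a witness.

It remains to prove '$1\Rightarrow2$' for $k\ge2$. Let $Q_a$ be a best approximation and let $D\models_kQ$. A witness for the latter yields an OMQ contained in $Q$, so $D\models Q_a$. By Lemma 3, there is a $p\to D$ of tree width at most $k$ such that $p^*\models Q$ and $p^*$ has a center $C$ of size at most $v$. By Lemma 1, some disjunct $K$ of $\mathsf{rew}(Q)$ has a homomorphism $h$ to $p^*$ with a pointer decomposition of width $k$.

Consider a component $K'$ of $K$. If $h(K')$ avoids $C$, then it is a tree and is its own witness. Otherwise Lemma 2 applies to the union of $C$ and the variables of $h(K')$. Thus $\models_k$ holds in a restriction of $p^*$ to at most $v+m$ variables, and hence in its image in $D$. ∎

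## IV. Non-Existence of Best Approximations

The problem in Example 1 is not specific to cliques. Call $Q$ *UBCQ$_k$-equivalent* if it is equivalent to an OMQ from (DL-Lite$^{\mathcal F}$, UBCQ$_k$).

**Theorem 2.** *Let $k\ge2$. Suppose that $\mathcal O$ contains $(\mathsf{funct}\ g)$ for a role name $g\in\mathbf S$ that occurs nowhere else in $\mathcal O$ or $q$. Then $Q$ has a best UBCQ$_k$-approximation iff $Q$ is UBCQ$_k$-equivalent.*

**Proof.** The 'if' direction is trivial. Conversely, let $N$ be a bound. It suffices to show that $D\models Q$ implies $D\models_kQ$ for all $F$-databases $D$ over $\mathbf S$, since $Q$ is then equivalent to its best approximation with ontology $\mathcal O$. As $g$ does not occur in $\mathsf{rew}(Q)$, we may assume that it does not occur in $D$.

Let $a_1,\dots,a_n$ be the constants of $D$. Obtain $D'$ by connecting each $a_i$ to $a_{i+1}$ by a $g$-path with $N+1$ fresh inner constants. Every match of a disjunct of $\mathsf{rew}(Q)$ in $D$ has a pointer decomposition in $D'$ with one node and the single pointer $a_1$. Hence $D'\models_kQ$, and so $D'|_Z\models_kQ$ for some $Z$ with $|Z|\le N$.

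The set $Z$ misses an inner constant of every added path, and the match uses only constants of $D$. Lemma 2 yields $D\models_kQ$. ∎

The construction also limits approximations in any other formalism. Let $\mathcal O=\{(\mathsf{funct}\ g)\}$ and let the schema be full. Consider a procedure that accepts $(Q,D)$ whenever $D$ satisfies an OMQ of tree width 2 contained in $Q$, and rejects whenever $D\not\models Q$. Applied to $D'$, with $N=0$, it evaluates an arbitrary $g$-free BCQ on $D$. It therefore solves an NP-hard and W[1]-hard problem [12].

## V. Deciding Existence

This section proves our main result.

**Theorem 3.** *For every fixed $k\ge2$, it is coNExpTime-complete to decide whether an OMQ from (DL-Lite$^{\mathcal F}$, UBCQ) has a best UBCQ$_k$-approximation. Hardness holds for the full schema, under either of the following restrictions:*

1. *the query is a BCQ;*
2. *the ontology is $\{(\mathsf{funct}\ f),(\mathsf{funct}\ g)\}$.*

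We prove Point 1 here and adapt the reduction to Point 2 in the appendix.

The idea is as follows. A match of the query has a pointer decomposition only if the database contains two exponentially long chains of pointers, together with a connection between them. One chain encodes a truth assignment, and the other chooses a literal from each clause. A false literal connects the chains. Otherwise they can be connected only by a special pointer that uses a path of arbitrary length.

### A. The Construction of the OMQ

We reduce from succinct 3SAT, which is NExpTime-complete [13, Section 20.1]. The input is a circuit that maps $j\in\{0,1\}^n$ to the three literals of the $j$-th clause of a formula $\Phi$. A literal is a pair $(v,b)\in\{0,1\}^n\times\{0,1\}$. It is true under an assignment $\beta$ if $\beta(v)=b$. We may assume that the variables $0^n$ and $1^n$ do not occur in $\Phi$. Using bits $w$ for the gate values, we obtain a 3CNF $\psi(v,b,j,w)$ that holds for some $w$ iff $(v,b)$ occurs in clause $j$.

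***Two Graphs.*** Read $\tau=(v,j,w)$ as a binary number between $0$ and $T$, with $v$ most significant.

- The graph $G_1$ has the vertices $(\tau,b)$. It joins $(\tau,b)$ to $(\tau+1,b')$ if $b=b'$ or the $v$-parts of $\tau$ and $\tau+1$ differ. Its *terminals* are $s_1=(0,0)$ and $t_1=(T,0)$.
- The graph $G_2$ has the same vertices, plus vertices $\langle j\rangle$ for $0\le j\le2^n$. If $\tau=(v,j,w)$ and $\psi(v,b,j,w)$ holds, it joins $(\tau,b)$ to $\langle j\rangle$ and $\langle j+1\rangle$. Its terminals are $s_2=\langle0\rangle$ and $t_2=\langle2^n\rangle$.

Give $(\tau,b)$ the *color* $\tau\bmod4$ and $\langle j\rangle$ the color $4+(j\bmod2)$. Name all vertices by bit strings of a common length $\lambda$.

For each graph and pair of colors, adjacency is defined by a polynomial size CNF in the bits of the two names, with clauses of constant width and no further variables. To see this, note that $y=x+1$ holds iff the lowest bits differ, each higher pair of bits differs exactly when the preceding pair is $(1,0)$, and the top pair is not $(1,0)$. The disjunction of two CNFs needed for $G_2$ can be multiplied out.

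***Kinds and Legal Sets.*** For each color $c$, let $U_c=\{u^c_{l,b}\mid1\le l\le\lambda,\ b\in\{0,1\}\}$, and let $U=\bigcup_cU_c$. A vertex $\sigma$ of color $c$ with name $b_1\cdots b_\lambda$ has
$$\mathrm{code}(\sigma)=\{u^c_{l,b_l}\mid 1\le l\le\lambda\}.$$
We regard all remaining pairs of a color and a string as isolated vertices. With six further elements, put
$$W_0=U\cup\{y_0,z_0\},\qquad W_i=W_0\cup\{y_i,z_i\}\ \ (i=1,2),\qquad W=W_1\cup W_2 .$$

Each of the following *kinds* $\kappa$ has a range $R_\kappa\subseteq W$ and some *excluded sets*.

- A *vertex kind* $(i,c)$, for $i\in\{1,2\}$ and a color $c$, has range $U\cup\{y_0,y_i\}$. It excludes the pairs $\{u^c_{l,0},u^c_{l,1}\}$.
- An *edge kind* $(i,\{c,d\})$ has range $U_c\cup U_d\cup\{z_0,z_i\}$. Here $c<4$ and $d=(c+1)\bmod4$ if $i=1$, and $c<4\le d$ if $i=2$. It excludes the above pairs for both colors. For each clause of the corresponding adjacency CNF, it also excludes the set of elements that represent the negations of its literals.
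- The kind $*$ has range $U\cup\{z_0\}$ and excludes nothing.

A subset of $R_\kappa$ is *legal* for $\kappa$ if it contains no excluded set.

***The Query.*** We use a functional role $f_{\kappa,u}$ for each kind $\kappa$ and $u\in R_\kappa$, except that a functional role $g$ takes the place of $f_{*,z_0}$. These are the roles *of kind* $\kappa$. To say that $x$ has kind $\kappa$ and *points to* a set $X$ means that we include the atoms $f_{\kappa,u}(x,u)$ for $u\in X$. We use two sorts of such elements:

- a *vertex pointer* for a vertex $\sigma$ of $G_i$ of color $c$ has kind $(i,c)$ and points to $R_{(i,c)}\setminus\mathrm{code}(\sigma)$;
- an *edge pointer* for an edge $\sigma\sigma'$ of $G_i$ has the matching edge kind and points to $\mathrm{code}(\sigma)\cup\mathrm{code}(\sigma')\cup\{z_0,z_i\}$.

The variables of $q$ are the elements of $W$, a set of $k-2$ *apexes*, and two variables $x_\sigma,x'_\sigma$ for each terminal $\sigma$ of each $G_i$. The variable $x_\sigma$ is a vertex pointer for $\sigma$. The variable $x'_\sigma$ is an edge pointer for some edge $\sigma\sigma'$ of $G_i$, with the atoms for $\mathrm{code}(\sigma')$ omitted. Together they point to all of $W_i$.

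Atoms with a non-functional role $e$ turn $x_\sigma$, $x'_\sigma$, and the apexes into a clique, for each terminal $\sigma$. Finally, each variable $x$ has its own atom $A_x(x)$.

***The Ontology.*** Besides the functionality assertions, $\mathcal O$ contains statements $B_1\sqcap\dots\sqcap B_s\sqsubseteq\bot$ that express the following:

1. The concept names $A_x$ are pairwise disjoint.
2. An element with an incoming $f_{\kappa,u}$-edge has no outgoing functional edge and satisfies no $A_x$ with $x\ne u$.
3. An element with an incoming $g$-edge has no outgoing $f_{\kappa,u}$-edge and satisfies no $A_x$ with $x\ne z_0$.
4. An element that satisfies $A_x$, for $x\in W$ or an apex $x$, has no outgoing functional edge.
5. All outgoing functional edges of an element have the same kind, called the *kind* of the element.
6. No element has outgoing $f_{\kappa,u}$-edges for all $u$ in a set excluded by $\kappa$.

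The OMQ $Q$ is based on the full schema and can be constructed in polynomial time.

### B. Correctness of the Reduction

We can take $\mathsf{rew}(Q)$ to be the disjunction of $q$ and of tree-shaped *forbidden patterns* that describe the violations of Statements 1–6. Call an $F$-database *admissible* if it matches no forbidden pattern. For admissible $D$, we have $D\models_kQ$ iff $q\to_kD$.

Fix an admissible $D$ and a homomorphism $h:q\to D$. The *trace* of a constant $a$ is $\{u\in W\mid h(u)\in\mathrm{cl}(a)\}$. Statements 1–6 ensure the following.

- **(T1)** The images of the clique variables are distinct and have no incoming functional edges. The images of the apexes have empty traces.
- **(T2)** Each constant has a trace of size at most one, or has a kind for which its trace is legal. For vertex and edge kinds, the trace is witnessed by paths whose length is bounded in terms of $Q$.

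In particular, no trace contains both $y_0$ and $z_0$. For $i\in\{0,1,2\}$, let $\Gamma_i$ be the graph that joins two constants if the union of their traces contains $W_i$. Note that $\Gamma_1,\Gamma_2\subseteq\Gamma_0$.

**Lemma 4.** *The homomorphism $h$ has a pointer decomposition of width $k$ iff there are walks from $h(x_{s_1})$ to $h(x_{t_1})$ in $\Gamma_1$, from $h(x_{t_1})$ to $h(x_{s_2})$ in $\Gamma_0$, and from $h(x_{s_2})$ to $h(x_{t_2})$ in $\Gamma_2$.*

**Proof.** 'If'. The tree is a path. The apexes lie in all bags and their images in all pointer sets. There is a node for each terminal $\sigma$, in the order $s_1,t_1,s_2,t_2$. Its pointers are $h(x_\sigma)$ and $h(x'_\sigma)$, and its bag contains the closure of $\{x_\sigma,x'_\sigma\}$ in $q$.

For consecutive terminals $\sigma,\sigma'$, extend the given walk in $\Gamma_i$ by $h(x'_\sigma)$ at the start and $h(x'_{\sigma'})$ at the end. Insert a node for every three consecutive constants of this walk. It has these constants as pointers and $W_i$ in its bag. Adjacent nodes share an edge of $\Gamma_i$, so both conditions hold.

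'Only if'. Let $\sigma,\sigma'$ be consecutive terminals and $\Gamma_i$ the corresponding graph. Each of their two cliques lies in a bag. Consider the tree path between these bags. By (T1), the images of the cliques are pointers at its respective ends, and the $k-2$ images of the apexes are pointers all along it. This leaves at most three other pointers per node.

Let $Y_1,\dots,Y_r$ be the sets $X_t\cap X_{t'}$ for the edges $tt'$ of the path, without the images of the apexes. Put $Y_0=h(\{x_\sigma,x'_\sigma\})$ and $Y_{r+1}=h(\{x_{\sigma'},x'_{\sigma'}\})$. Then $|Y_j\cup Y_{j+1}|\le3$.

For $u\in W_i$, the variables of $q$ with a functional path to $u$ form a connected set that meets both cliques. This set meets every $B_t\cap B_{t'}$ on the path. Hence the traces of each $Y_j$ cover $W_i$, and in particular $|Y_j|\ge2$.

Delete the sets of size three. Such a set contains its neighbors in the sequence, so consecutive remaining sets still lie in a common set of size three. The remaining sets are therefore edges of $\Gamma_i$, and consecutive ones intersect. ∎

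We next examine the edges of $\Gamma_0$. One end $a$ of such an edge has $y_0$ in its trace, and the other end $a'$ has $z_0$. By (T2), the trace of $a$ misses part of $U$, so the trace of $a'$ meets $U$. Thus $a'$ has kind $*$ or an edge kind.

If $a'$ has an edge kind, then its trace also misses part of $U$, so $a$ has a vertex kind, say of color $c$. Both traces contain at most one element of each pair $\{u^c_{l,0},u^c_{l,1}\}$. Hence there is a vertex $\sigma$ with
$$U_c\setminus\mathrm{trace}(a)=\mathrm{code}(\sigma)=U_c\cap\mathrm{trace}(a').$$
We say that $a$ *represents* $\sigma$ and that $a'$ *holds* $\sigma$.

For $i\in\{1,2\}$, the elements $y_i$ and $z_i$ force each edge of $\Gamma_i$ to join a vertex kind and an edge kind that both belong to $G_i$. Two vertices held by the same constant of such an edge kind are equal or adjacent in $G_i$, by legality. So the vertices represented along a walk in $\Gamma_i$ from $h(x_{s_i})$ to $h(x_{t_i})$ form a walk in $G_i$ from $s_i$ to $t_i$, which may pause at vertices.

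**Lemma 5.** *Suppose that $\Phi$ is unsatisfiable. Then any walk in $\Gamma_1$ from $h(x_{s_1})$ to $h(x_{t_1})$ and any walk in $\Gamma_2$ from $h(x_{s_2})$ to $h(x_{t_2})$ are joined by an edge of $\Gamma_0$.*

**Proof.** Consider the represented walk in $G_1$, and let $v\ne0^n,1^n$. Take the segment that ends at the first vertex with $v$-part $v+1$ and starts at the last preceding vertex with $v$-part $v-1$. Its inner vertices all have the same bit $b_v$. Put $\beta(v)=1-b_v$.

The assignment $\beta$ falsifies some clause $j$. The walk in $G_2$ must get from $\langle j\rangle$ to $\langle j+1\rangle$. So it visits a vertex $\sigma=(\tau,b)$ such that $\tau=(v,j,w)$ and $(v,b)$ occurs in clause $j$. This literal is false, so $b=b_v$. Some constant $a'$ on the second walk holds $\sigma$.

Within the segment for $v$, take the first visit to level $\tau+1$ and the last preceding visit to level $\tau-1$. In between, the walk stays at $\sigma$. Let $c$ be the color of $\sigma$, and read colors modulo 4. The constants of edge kind on this stretch have the color pair $\{c-1,c\}$ or $\{c,c+1\}$. The first has the former pair and the last has the latter. Hence some constant $a$ that represents $\sigma$ has a neighbor of each sort. It follows that
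$$U\setminus\mathrm{trace}(a)\subseteq(U_{c-1}\cup U_c)\cap(U_c\cup U_{c+1})=U_c ,$$
so $U\setminus\mathrm{trace}(a)=\mathrm{code}(\sigma)$. The traces of $a$ and $a'$ also contain $y_0$ and $z_0$, respectively. Thus $a$ and $a'$ are adjacent in $\Gamma_0$. ∎

For an assignment $\beta$ with $\beta(0^n)=\beta(1^n)=1$, let $\pi_\beta$ be the path in $G_1$ through the vertices $(\tau,1-\beta(v))$, where $v$ is the $v$-part of $\tau$. For a path $\pi$ from $s_2$ to $t_2$ in $G_2$, let $D_{\beta,\pi}$ consist of $q$ and a fresh pointer for each vertex and each edge of $\pi_\beta$ and of $\pi$. This database is admissible. The identity is the only match of $q$ in it, and the first and third walk of Lemma 4 exist.

By Theorem 1, the next lemma completes the proof of Point 1.

**Lemma 6.** *$Q$ is $k$-bounded iff $\Phi$ is unsatisfiable.*

**Proof.** Let $\Phi$ be unsatisfiable and $D\models_kQ$. If $D$ is not admissible, then the image of a forbidden pattern is a witness of bounded size.Otherwise take $h$ as in Lemma 4, and take shortest walks in $\Gamma_1$ and $\Gamma_2$. On each, the inner constants have distinct traces, so the lengths are bounded in terms of $Q$. Restrict $D$ to the image of $h$, the constants on the two walks, and the short paths that witness their traces. Lemma 5 provides the walk in $\Gamma_0$ within this restriction, so the restriction satisfies $\models_k$ by Lemma 4.

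Conversely, let $\beta$ satisfy $\Phi$. Choose $\pi$ to use a true literal of each clause. Then $\pi$ and $\pi_\beta$ are disjoint. Given $N$, extend $D_{\beta,\pi}$ by a constant $a_*$ of kind $*$ that points to $U$ and has a $g$-path to $z_0$ with $N+1$ fresh inner constants. The result $D$ is admissible, and $a_*$ is adjacent in $\Gamma_0$ to $x_{t_1}$ and $x_{s_2}$. Thus $D\models_kQ$.

In a restriction of $D$ to $N$ constants, the $g$-path is broken. Suppose that $q$ still has a match there. No constant of kind $*$ reaches both $z_0$ and an element of $U$, so every edge of $\Gamma_0$ joins a vertex kind and an edge kind. An edge between kinds of $G_1$ and of $G_2$ would give a common vertex of $\pi_\beta$ and $\pi$. Hence the second walk of Lemma 4 does not exist, and $N$ is not a bound. ∎

### C. The Upper Bound

Let $Q$ be arbitrary again. 'Exponential' means bounded by $2^{\mathrm{poly}(|Q|)}$.

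**Lemma 7.** *Whether $D\models_kQ$ can be decided in time $(|D|+2)^{\mathrm{poly}(|Q|)}$. If it holds, then there is a witnessing pointer decomposition with at most $2^m$ distinct pointers and double exponentially many nodes.*

**Proof.** Try all disjuncts $K$ of $\mathsf{rew}(Q)$ and all homomorphisms $h:K\to D$. Pointers $a$ with the same set $h^{-1}(\mathrm{cl}(a))$ can be replaced by a single representative, which leaves at most $2^m$ candidates.

Summarize a rooted partial decomposition by $(B,X,V,A)$. Here $B$ and $X$ are the bag and the pointers of the root, while $V$ and $A$ are the variables and atoms covered by some bag. A decomposition with summary $(B',X',V',A')$ can be attached below the root iff $V\cap V'\subseteq B\cap B'$ and $h(B\cap B')\subseteq\mathrm{cl}(X\cap X')$. The result has summary $(B,X,V\cup V',A\cup A')$.

There are exponentially many summaries. Compute the realizable ones by a fixpoint iteration that starts from single nodes. Each round at most doubles the number of nodes needed. ∎

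We now look for a finite certificate of unboundedness. An *anchored database* is an $F$-database $D$, over the symbols of $\mathbf S$ that occur in $\mathcal O$ or $q$, together with a set of constants called *anchors*, such that:

- every component contains an anchor, and all other constants have degree two;
- some disjunct of $\mathsf{rew}(Q)$ has a match with a pointer decomposition of width $k$, where the match and the pointers use only anchors.

Deleting the anchors leaves paths, which we call *threads*. Orient each thread and describe it by a word with one letter per constant. The letter lists the facts on that constant alone and the roles that link it to the next constant.

The alphabet is exponential. So there is an exponential $\Lambda>2m$ such that every word of length $\Lambda$ contains some factor of length $m$ at two positions. A thread is *long* if it has more than $\Lambda$ constants. Its *middle* consists of all but the first $m$ and the last $m$ of them.

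Let $D^-$ result from $D$ by deleting the middles of all long threads and adding, for each factor of length $m$ of a long thread, one disjoint copy of the corresponding $m$ consecutive constants with their facts. Clearly, $D^-\to D$.

**Lemma 8.** *If $Z$ misses a constant in the middle of each long thread and $D|_Z\models_kQ$, then $D^-\models_kQ$.*

**Proof.** Take a match of a disjunct in $D|_Z$ that has a pointer decomposition of width $k$, and consider a component $K'$ of the disjunct. If its image meets a middle, then the image lies within $m$ consecutive constants of that thread. So $K'$ maps to a path in $D^-$, and $K'\to_kD^-$. Otherwise Lemma 2 removes what is left of the middles, and again $K'\to_kD^-$. ∎

**Lemma 9.** *There is an exponential $N_0$ such that the following are equivalent:*

1. *$Q$ is not $k$-bounded;*
2. *$N_0$ is not a bound;*
3. *there is an anchored database $D$ of exponential size with $D^-\not\models_kQ$.*

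**Proof.** The direction '$1\Rightarrow2$' is trivial. For the others, we use pumping.

The word of a long thread has the form $xyz$, where $1\le|y|\le\Lambda$ and where $yz$ and $z$ start with the same $m$ letters. For every $i\ge0$, the word $xy^iz$ has the same first and last $m$ letters as $xyz$ and no new factor of length $m$. Substituting it preserves functionality. It also preserves functional paths between anchors, since no new letter appears. The result is therefore anchored. If the thread remains long, then $D^-$ can only shrink.

'$3\Rightarrow1$'. Given $N$, pump all long threads until their middles have more than $N$ constants. The result satisfies $\models_k$. By Lemma 8, no restriction to $N$ constants does.

'$2\Rightarrow3$'. Let $D_1\models_kQ$, witnessed by $h:K\to D_1$ and at most $2^m$ pointers. We may assume that each pointer reaches the image of $h$. Let $Z_0$ consist of this image and the pointers.

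Start with the facts $h(K)$. For each pointer $a$ and each other constant $b$ in the image with $b\in\mathrm{cl}(a)$, add a copy of a simple functional path from $a$ to $b$, with fresh inner constants. Let $D$ be the fold of the result. Then $D$ maps to $D_1$ by a homomorphism that fixes $Z_0$, and the pointer decomposition remains valid in $D$. Every component of $D$ meets $Z_0$. All constants outside $Z_0$ have degree at least two, because each added path maps injectively to $D_1$.

Before folding, the number of edges exceeds the number of vertices by at most $m^2+m2^m$. Each identification removes one vertex and at least one edge. Hence
$$\sum_{a}(\deg(a)-2)\le2(m^2+m2^m)$$
in $D$, and only elements of $Z_0$ contribute negative terms.

Take as anchors the elements of $Z_0$ and all constants of degree at least three. There are then $2^{O(m)}$ anchors and threads. So the number of constants of $D^-$ is at most an exponential $N_0$ that depends only on $Q$.

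Now let $D_1$ witness that $N_0$ is not a bound. Since $D^-\to D_1$, we have $D^-\not\models_kQ$. Pump down every thread of length greater than $2\Lambda$ until none remains. These threads stay long, so we obtain Point 3. ∎

Point 3 can be checked in NExpTime: guess $D$ and its anchors, and apply the algorithm of Lemma 7 twice, once restricted to anchors. With Theorem 1, this proves the upper bound of Theorem 3.

## VI. The Size of Best Approximations

Even when a best approximation exists, it can be exponentially larger than the one constructed in [1].

**Theorem 4.** *Fix $k\ge2$.*

1. *If an OMQ from (DL-Lite$^{\mathcal F}$, UBCQ) has a best UBCQ$_k$-approximation, then it has one of double exponential size with the same ontology.*
2. *There are OMQs $Q_n$ from (DL-Lite$^{\mathcal F}$, BCQ), based on the full schema and of size polynomial in $n$, that have best UBCQ$_k$-approximations. Every such approximation that keeps the ontology has at least $2^{2^n}$ disjuncts. With an arbitrary $\mathcal{ELHIF}_\bot$-ontology, some disjunct has at least $2^n-2|Q_n|$ variables.*

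**Proof.** For Point 1, $N_0$ is a bound by Lemma 9. The construction in Theorem 1 therefore uses double exponentially many witnesses. By Lemma 7 and the proof of Lemma 1, each can be chosen of double exponential size.

For Point 2, apply the reduction to an unsatisfiable formula that has variable names of length $n+1$ and a circuit of polynomial size. A best approximation exists by Lemma 6. Fix a path $\pi$ in $G_2$. There are at least $2^{2^n}$ databases $D_{\beta,\pi}$, and all of them satisfy $\models_k$ by Lemmas 4 and 5.

These databases are models of $\mathcal O$. A best approximation with ontology $\mathcal O$ thus has, for each $\beta$, a disjunct $p\to D_{\beta,\pi}$. We show that $p$ determines $\beta$.

The fold $p^*$ is admissible and satisfies $p^*\models_kQ_n$. By Lemma 4, for every $\tau$ it has a constant whose edge kind belongs to $G_1$ and which holds some vertex $(\tau,b)$. The outgoing roles of this constant spell out $(\tau,b)$, and its image in $D_{\beta,\pi}$ also has these roles. Thus $(\tau,b)$ lies on $\pi_\beta$, which determines $\beta$.

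Finally, every restriction of $D_{\beta,\pi}$ that satisfies $\models_k$ represents a vertex at every level $\tau$. So it has at least $2^n$ constants. The last claim follows from the bound $v+m$ in Theorem 1. ∎

## VII. Conclusion

For Boolean OMQs based on DL-Lite$^{\mathcal F}$, best approximations are guaranteed at tree width one and at no larger width. From width two on, their existence is coNExpTime-complete and their size can be double exponential.

Our lower bound carries over to input OMQs formulated in $\mathcal{ELHIF}_\bot$. Our upper bound uses first-order rewritability, so the exact complexity for such inputs remains open. We have also not determined the complexity for a single functional role, or whether changing the ontology can always reduce the size of a best approximation to single exponential.

## Appendix

### Proofs for Section III

**Proof of Lemma 3.** For Point 1, root each tree at its attachment to the center $C$, or arbitrarily if it has none. A folding step identifies two variables that are adjacent or have a common neighbor. If both are in $C$, the trees are unaffected. Otherwise one of them lies outside $C$ and has a parent that is equal or adjacent to the other. In the Gaifman graph, the step deletes this variable and moves its children to the other one. In both cases, the image of $C$ is a center.

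Point 2 is an unraveling argument in the style of [1, 14]. Let $Q'=(\mathcal O',\mathbf S,q')$. If $D$ is empty, take the empty BCQ. Otherwise put $\mathcal O'$ into the usual normal form, in which existential restrictions are not nested. Whether $\mathcal O'$ holds at an element then depends only on that element and its neighbors.

We use the standard chase, see for example [14]. A possibly infinite database $E$ that is consistent with $\mathcal O'$ extends to a model $I$ of $\mathcal O'$ with two properties:

- $I$ adds only facts on single or adjacent constants of $E$, and trees attached to single constants;
- every homomorphism from $E$ to a model of $\mathcal O'$ extends to $I$.

Let $E$ be the universal cover of the Gaifman graph of $D$, with all facts lifted. It is a forest in which the roles from $F$ are functional, and it maps to $D$. If $E$ is inconsistent with $\mathcal O'$, then by compactness so is a finite subset $p=p^*$, and we are done.

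Otherwise take $I$ as above. Automorphisms of $E$ extend to endomorphisms of $I$. So all lifts of a constant of $D$ carry the same facts in $I$, and so do all lifts of an edge. Choose a lift $\tilde a$ of each constant $a$. Obtain $J$ from $D$ by adding these facts and attaching to each $a$ the trees of $\tilde a$. Every element of $J$ has the same neighborhood as an element of $I$, so $J$ is a model of $\mathcal O'$. Hence a disjunct $p_1$ of $q'$ has a homomorphism $h$ to $J$.

Let $\rho(x)$ be the constant of $D$ in whose trees $h(x)$ lies, or $h(x)$ itself if it is a constant of $D$. In the Gaifman graph of $p_1$, contract every edge whose ends have the same $\rho$-value. The resulting minor $M$ has tree width at most $k$ and at most $v$ vertices, and $\rho$ maps its edges to edges of $D$.

For each vertex $x$ of $M$, take a copy of $E$ and identify the chosen lift of $\rho(x)$ with $x$. For each edge $xy$ of $M$, take a copy of $E$ and identify a lift of $\rho(x)\rho(y)$ with $xy$. The union $P$ maps to $D$, has tree width at most $k$, and has the vertices of $M$ as a center.

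A homomorphism from $P$ to a model of $\mathcal O'$ extends to $I$ on each copy of $E$. The copies for vertices provide matches for the contracted parts of $p_1$, and the copies for edges provide the atoms between them. So $P$ and $\mathcal O'$ entail $q'$. By compactness, a finite $p\subseteq P$ and $\mathcal O'$ already do, and then $p^*\models Q'$. ∎

### Proofs for Section V

**Proof of Theorem 3, Point 2.** We replace the roles $f_{\kappa,u}$ by paths over $f$ and $g$, and we add the forbidden patterns to the query as disjuncts. Number the kinds other than $*$ by $1,\dots,r$, and let $L=|W|$.

Let $a$ be an element with an outgoing $g$-edge. A *link* from $a$ to $A_u$ is a path labeled $g^jf^\ell$, with $j\ge0$ and $\ell\ge1$, that ends in an element satisfying $A_u$. Its kind is $\ell$ if $\ell\le r$, and $*$ otherwise. We forbid:

1. two different concept names $A_x$ on one element;
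2. an outgoing functional edge at $A_x$ for $x\in W$ or an apex $x$, an incoming $g$-edge at any $A_x$, and an incoming $f$-edge at $A_x$ for a clique variable $x$;
3. paths labeled $fg$ or $g^{L+1}$;
4. a link of kind $\kappa\le r$ to $A_u$ with $u\notin R_\kappa$, and a path labeled $f^{r+1}$ to $A_u$ with $u\notin R_*$;
5. a link of kind $\kappa\le r$ from an element that also has a link of another kind $\kappa'\le r$ or an outgoing path labeled $g^jf^{r+1}$;
6. links of kind $\kappa\le r$ from one element to all $A_u$ with $u$ in a set excluded by $\kappa$.

By Item 3, only $j\le L$ needs to be considered. Excluded sets have constant size, so polynomially many tree-shaped BCQs express these patterns.

In an admissible database, Items 1 and 2 give (T1). Every functional path has the form $g^jf^\ell$. A constant without an outgoing $g$-edge has a trace of size at most one, because its $f$-path stops at the first $A_u$ with $u\in W$. The trace of any other constant is witnessed by links of a single kind and is legal for that kind. This gives (T2).

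To let an element of kind $\kappa\le r$ point to $\{u_1,\dots,u_d\}$, attach to it a fresh $g$-path of length $d$. Connect the $j$-th new element to $u_j$ by a fresh $f$-path of length $\kappa$. The new elements carry no concept names. We do this both in $q$ and in $D_{\beta,\pi}$. For $a_*$, we proceed in the same way with the set $U\cup\{z_0\}$, using $f$-paths of length $r+1$ to $U$ and of length $r+N+2$ to $z_0$.

All these databases are admissible, and by functionality the identity is still the only match of $q$. Every new element has a trace of size at most one, or has the kind of the pointer to which it belongs and a subset of its trace. It therefore creates no new connection between the kinds of $G_1$ and those of $G_2$.

Lemmas 4 and 5 use only (T1), (T2), and the functional paths in $q$ from $x_\sigma$ and $x'_\sigma$ to $W_i$. They remain valid, and so does the proof of Lemma 6, with the long $f$-path in place of the $g$-path. ∎
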